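# Eigenvalue expansions for Hermitian quaternion block Toeplitz matrices with analytic symbols: a secular equation, a four-crossing law, and a converse

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the individual eigenvalues of large one-level Hermitian quaternion block Toeplitz matrices with real-analytic generating functions. Consider a compact interval inside the range of the symbol that contains no critical level and no eigenvalue of the two semi-infinite matrices. There the eigenvalues are, up to exponentially small errors, the zeros of a Pfaffian secular function of fixed size. If the embedded complex symbol crosses each level four times, this gives a convergent expansion in powers of $1/(n+1)$, which stays uniform up to simple band edges.

For scalar symbols we prove a converse. Four crossings are necessary even for a first-order expansion, provided that the coefficients are complex, or that an explicit band function is Morse with distinct critical values. Among scalar symbols with a Morse band function, the whole spectrum has a uniform expansion exactly when that function has two critical points.

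## 1. Introduction

Quaternion Toeplitz matrices arise in vector-valued signal processing and in color imaging, and their asymptotic spectral theory is recent. Lin, Ng and Pan [2] proved a Grenander–Szegő theorem for the scalar Hermitian case. Lailoune, Loi and Serra-Capizzano [1] obtained Weyl distributions in the block multilevel setting. They observed that small matrices already match the symbol closely, and asked for conditions under which quaternion eigenvalues have the expansions on which matrix-less eigensolvers rest.

For complex scalar symbols, such expansions are known when the symbol is a simple loop, with one increasing and one decreasing arc [3, 4, 5]. They drive the algorithms of [6], and they can fail at degenerate extrema [8]. For banded block matrices with monotone, non-overlapping eigenvalue functions, an expansion was conjectured on numerical grounds in [7]. Determinant formulas, eigenvector descriptions and limiting spectra for banded block matrices are given in [9, 10, 11].

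The symplectic embedding does not reduce the quaternion question to these results. The embedded symbol crosses each regular level of its range at least four times, and for complex matrices four crossings typically produce irregular eigenvalues. The quaternion structure turns out to restore regularity in exactly this case.

For one level and real-analytic symbols, our contributions are the following.

1. We obtain an exponentially accurate secular equation for any block size and any number of crossings, away from critical levels and boundary eigenvalues (Theorem 3.4).
2. With four crossings and no boundary eigenvalue, we obtain a convergent expansion with the true eigenvalue index, including at simple band edges (Theorem 4.1). For complex symbols this proves an expansion of the form conjectured in [7], under these hypotheses. The hypothesis on boundary eigenvalues cannot be dropped.
3. We show that nonconstant scalar symbols have no boundary eigenvalues, and that for quaternion simple loops the expansion covers all $n$ eigenvalues (Theorem 4.4).
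4. For scalar symbols we prove that more than four crossings destroy even first-order expansions. This is unconditional for complex coefficients, and holds under Morse-type hypotheses for quaternion ones (Theorem 4.5 and Corollary 4.6). We know of no earlier proof of this converse, even for real symmetric matrices.

Several tools are borrowed. The passage to a complementary block of the inverse follows [12]. Secular equations built from reflection matrices are standard for quantum graphs [13], and skew-symmetry of the reflection matrix is known in mesoscopic physics [14]. Lemma 4.2 refines the argument of Coburn's lemma [15]. For complex simple loops, [5] needs less smoothness than we assume.

**Organization of the work.** Section 2 fixes notation. Section 3 states the secular equation, and Section 4 the expansions and their converse. Examples and conclusions are in Sections 5 and 6. Appendix A lists the classical results used, and Appendices B and C contain the proofs.

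## 2. Definitions and preliminary tools

### 2.1 Symbols and the symplectic embedding

Let $f_t\in\mathbb H^{s\times s}$, $t\in\mathbb Z$, decay exponentially and satisfy $f_{-t}=f_t^*$. Set
$$T_n=[f_{x-y}]_{x,y=0}^{n-1}.$$
These are the one-level Hermitian matrices of [1] with a real-analytic generating function, for either Fourier kernel. Their right eigenvalues are $\lambda_1\le\dots\le\lambda_{sn}$.

For complex matrices $Z,W$, put $\Phi(Z+W\mathbf j)=\begin{bmatrix}Z&W\\-\overline W&\overline Z\end{bmatrix}$. Define
$$A_t=\Phi(f_t),\qquad H(z)=\sum_tA_tz^{-t},\qquad d(z,\lambda)=\det(H(z)-\lambda).$$
Thus $H(e^{-i\theta})$ is the embedded symbol of [1]. The matrix $\Phi(T_n)=[A_{x-y}]$ has the eigenvalues of $T_n$, each doubled.

Let $A$ be the convolution $(Au)_x=\sum_yA_{x-y}u_y$, and let $\tau$ be the shift $(\tau u)_x=u_{x+1}$. On a *plane wave* $(e^{ix\theta}v)_x$, the operator $A$ acts as $H(e^{i\theta})$. The antiunitary map $\Theta(v',v'')=(\overline{v''},-\overline{v'})$ satisfies $\Theta^2=-I$ and commutes with every $A_t$. Hence
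$$\Theta H(e^{i\theta})=H(e^{-i\theta})\Theta .$$

A *boundary eigenvalue* is an eigenvalue of the compression of $A$ to $\ell^2(x\ge0)$ or to $\ell^2(x<0)$.

### 2.2 Crossings and regular expansions

Let $g_1,\dots,g_{2s}$ be real-analytic eigenvalue branches of $H(e^{i\theta})$, with analytic orthonormal eigenvectors $v_r(\theta)$. A *crossing* at the level $\lambda$ is a pair $(\theta,r)$ with $\theta\in[-\pi,\pi)$ and $g_r(\theta)=\lambda$.

The level is *regular* if $g_r'(\theta)\neq0$ at all its crossings, and *critical* otherwise. There are finitely many critical levels. A *simple band edge* is a level with exactly two crossings, both having $g_r'=0\ne g_r''$.

The branches are symmetric under $\theta\mapsto-\theta$, and the eigenvalues of $H(\pm1)$ have even multiplicity. So a regular level has $4k$ crossings, of which $2k$ have positive slope. The integer $k=k(\lambda)$ is locally constant. Put
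$$\sigma(\lambda)=\frac14\sum_{r}\bigl|\{\theta\in[-\pi,\pi):g_r(\theta)\le\lambda\}\bigr|,\qquad N_n(\lambda)=\#\{j:\lambda_j\le\lambda\}.$$
The Weyl law of [1] says that $N_n/n\to\sigma/\pi$ at continuity points. Where $\sigma$ is continuous and strictly increasing, $\gamma$ denotes its inverse. Throughout,
$$h=\frac1{n+1},\qquad \vartheta_j=\pi jh .$$

**Definition 2.1.** The eigenvalues have a *regular expansion of order $p$* on an interval $J$ if there are continuous functions $\gamma_q$ such that, uniformly for $\vartheta_j\in J$,
$$\lambda_j=\gamma(\vartheta_j)+\sum_{q=1}^p\gamma_q(\vartheta_j)h^q+o(h^p).$$
They are *equally spaced at $\lambda$* if there is $\varrho>0$ such that, for every $L$, all gaps $\lambda_{j+1}-\lambda_j$ having an endpoint within $L/n$ of $\lambda$ equal $(\varrho+o(1))/n$.

An expansion of order one gives equal spacing at every regular level $\lambda$ with $\sigma(\lambda)$ interior to $J$ and $k(\lambda)\geq 1$.

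### 2.3 Scalar symbols

For $s=1$, put
$$\alpha(\theta)=f_0+2\sum_{t\ge1}\Re f_t\cos t\theta,\qquad \beta(\theta)=2\sum_{t\ge1}\Im f_t\,\sin t\theta\in\Im\mathbb H .$$

**Lemma 2.2 (Band function).** There is a real-analytic, odd, $2\pi$-periodic function $\mu$ with $\mu^2=|\beta|^2$. With $g=\alpha+\mu$, the two branches are $g(\theta)$ and $g(-\theta)$.

*The proof is given in Appendix B.*

We call $g$ the *band function*, and we always assume that it is nonconstant. It takes a regular level exactly $2k$ times per period. It is *Morse* if all its critical points are nondegenerate. For complex coefficients, one may take $g(\theta)=\sum_t f_te^{it\theta}$.

## 3. The secular equation

### 3.1 Waves and boundary subspaces

Fix a real $\lambda_0$ with $d(\cdot,\lambda_0)\not\equiv0$. Let $2m$ be the number of zeros of this function on the unit circle, with multiplicity. At a regular level, $m=2k$.

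For a small $\delta>0$, we consider sequences with $\sum_x|u_x|^2e^{-2\delta|x|}<\infty$. Let $V_\lambda$ be the space of such solutions of $(A-\lambda)w=0$ on $\mathbb Z$. A *left solution* is supported on $x\ge0$ and solves the equation there. A *right solution* is supported on $x<0$ and solves the equation there.

**Lemma 3.1.** For small $\delta$, there is a complex disc $U$ about $\lambda_0$ on which the following hold.

(a) $V_\lambda$ has dimension $2m$ and a holomorphic basis. The eigenvalues of $\tau$ on $V_{\lambda_0}$ are unimodular.

(b) Each left solution $u$ has a unique *asymptote* $w\in V_\lambda$ with $u_x-w_x=O(e^{-2\delta x})$ as $x\to+\infty$. The mirror statement holds for right solutions.

(c) If $\lambda_0$ is not a boundary eigenvalue, the asymptotes of left and of right solutions form $m$-dimensional spaces $\Lambda_\lambda$ and $\Lambda'_\lambda$, with holomorphic bases $\mathcal L$ and $\mathcal L'$.

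In the situation of (c), we work in a holomorphic basis of $V_\lambda$ and define
$$\Delta_n(\lambda)=\det[\tau^n\mathcal L,\ \mathcal L'],\qquad n\in\mathbb Z .$$

**Proposition 3.2 (Finite-dimensional reduction).** Assume that $m\ge1$ and that $\lambda_0$ is not a boundary eigenvalue. After shrinking $U$, for large $n$ there is a holomorphic function
$$\Xi_n=\Delta_n+O(e^{-\delta n})\quad\text{on }U$$
whose zeros are the eigenvalues of $\Phi(T_n)$ in $U$, with multiplicity.

The level $\lambda_0$ may be critical here. *The proofs are given in Appendix B.*

### 3.2 Reflection matrices

Let $I$ be an open interval of regular levels, with $k\ge1$ and no boundary eigenvalue. The crossings of positive slope define $2k$ analytic functions $\theta_a(\lambda)$, which we call *channels*. If the channel $a$ lies on the branch $r$, set
$$\ell_a=\theta_a'>0,\qquad w_a=\sqrt{\ell_a}\,\bigl(e^{ix\theta_a}v_r(\theta_a)\bigr)_x .$$

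**Lemma 3.3.** For $\lambda\in I$, the waves $w_a,\Theta w_a$ form a basis of $V_\lambda$. There are unitary skew-symmetric matrices $R,R'$, analytic on $I$, such that
$$\Lambda_\lambda=\Bigl\{\sum_a(R\mathbf c)_aw_a+\mathbf c_a\Theta w_a\Bigr\},\qquad
\Lambda'_\lambda=\Bigl\{\sum_a\mathbf c_aw_a+(R'\mathbf c)_a\Theta w_a\Bigr\},$$
where $\mathbf c$ ranges over $\mathbb C^{2k}$.

For a set $S$ of channels of even cardinality, put
$$\theta_S=\sum_{a\in S}\theta_a,\qquad \ell_S=\sum_{a\in S}\ell_a,\qquad c_S=\operatorname{Pf}R_S\operatorname{Pf}R'_S,$$
where $R_S,R_S'$ are principal submatrices. The *secular function* is
$$P_n(\lambda)=\sum_{|S|\text{ even}}c_S(\lambda)\,e^{in\theta_S(\lambda)}. \tag{3.1}$$
We have $c_\varnothing=1$ and $|c_{\rm all}|=1$, where "all" is the set of all channels. The $c_S$ do not depend on the phases chosen for the $w_a$.

**Theorem 3.4 (Secular equation).** Let $K\subset I$ be compact. There is $c>0$ such that the following holds for large $n$. Let $\Omega_n$ be the union of the discs of radius $e^{-cn}$ about the zeros of $P_n$ in a fixed complex neighborhood of $K$. Then every eigenvalue of $T_n$ in $K$ lies in $\Omega_n$. Each component of $\Omega_n$ that meets $K$ has diameter $O(e^{-cn})$ and contains as many eigenvalues as zeros, with multiplicity.

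*The proofs are given in Appendix B.*

## 4. Regular expansions and their converse

### 4.1 Four crossings

For $k=1$, the function (3.1) has only two terms. This is the source of the next result.

**Theorem 4.1 (Four-crossing law).** Let $K$ be a compact interval without boundary eigenvalues. Assume that its interior levels are regular with $k=1$, and that each endpoint is regular or a simple band edge.

Then $\gamma$ is analytic on the closed interval $J=\sigma(K)$. There are $c>0$ and a real-analytic function $\eta$ on $J$ with the following properties for large $n$. Whenever an interior point $\sigma_{j,n}$ of $J$ solves
$$(n+1)\sigma+\eta(\sigma)=\pi j, \tag{4.1}$$
we have, uniformly in $j$,
$$\lambda_j=\gamma(\sigma_{j,n})+O(e^{-cn})
=\gamma(\vartheta_j)+\sum_{q\ge1}\frac{(-h)^q}{q!}\bigl(\gamma'\eta^q\bigr)^{(q-1)}(\vartheta_j)+O(e^{-cn}). \tag{4.2}$$
The series converges. Every other eigenvalue in $K$ is within $e^{-cn}$ of an endpoint.

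*The proof is given in Appendix C.*

### 4.2 Scalar symbols

From here on, $s=1$.

**Lemma 4.2 (Support of a boundary solution).** Let $\lambda$ be real, with $2m$ zeros of $d(\cdot,\lambda)$ on the unit circle. Let $W\subset V_\lambda$ be $\Theta$-invariant and spanned by plane waves. If a nonzero left or right solution has its asymptote in $W$, then $\dim W\ge m+2$. Consequently:

(a) there are no boundary eigenvalues;

(b) at a regular level, each column of $R$ and of $R'$ has at least $k$ nonzero entries.

The channels can now be indexed by the *arcs* of $g$ between consecutive critical points. Let $v(\theta)$ be an analytic unit eigenvector for the branch $g(\theta)$, chosen constant if $\beta\equiv0$. If the arc $a$ takes the value $\lambda$ at $\xi$, put
$$\psi_a=|g'(\xi)|^{-1/2}\bigl(e^{ix\xi}v(\xi)\bigr)_x .$$
We take $w_a=\psi_a$ on increasing arcs and $w_a=\Theta\psi_a$ on decreasing ones. In both cases $\ell_a=1/|g'(\xi)|$, which tends to infinity at the ends of the arc.

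**Lemma 4.3 (Critical levels).** Let $g$ be Morse, and let $\lambda_*$ be a critical value.

(a) Suppose that the arcs $a,b$ both pass through the level $\lambda_*$. Then the values of $R_{ab}$ on the two sides of $\lambda_*$ are the values, on the positive real and imaginary half-axes, of one function of $\rho=\sqrt{\lambda-\lambda_*}$ that is meromorphic near $0$. The same holds for $R'_{ab}$.

(b) Suppose that the arcs $a,a^*$ meet at a critical point of value $\lambda_*$. As $\lambda\to\lambda_*$ within their range,
$$R_{ab}\to0\quad(b\ne a^*),\qquad c_{\{a,a^*\}}\to-1 .$$

**Theorem 4.4 (Quaternion simple loops).** Suppose that $g$ has exactly two critical points, both nondegenerate. Then Theorem 4.1 applies with $K=[\min g,\max g]$, and $\eta(0)=\eta(\pi)=0$. Formula (4.2) holds for all $j=1,\dots,n$.

**Theorem 4.5 (Converse).** Let $I$ be an open interval of regular levels with $k\ge2$. Assume one of the following:

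(i) $g$ is Morse and its critical values are distinct;

(ii) $g$ is Morse and two of the arcs crossing $I$ have a common endpoint;

(iii) all the $f_t$ are complex.

Then the levels at which the eigenvalues are equally spaced have no accumulation point in $I$. In particular, there is no regular expansion of order one on any subinterval of $\sigma(I)$.

So, under (i) or (iii), a regular expansion exists near a regular level in the range of $g$ if and only if $g$ takes that value exactly twice.

**Corollary 4.6.** For a Morse band function, the following are equivalent:

(a) there is a regular expansion of order one on $[0,\pi]$;

(b) there are regular expansions of all orders on $[0,\pi]$;

(c) $g$ has exactly two critical points.

*The proofs are given in Appendix C.*

## 5. Worked examples

**A noncommutative simple loop.** Let $f_1=1+\mathbf i$, $f_2=\varepsilon\mathbf j$, and let all other $f_t$ with $t\ge0$ vanish. Then
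$$g(\theta)=2\cos\theta+2\sin\theta\sqrt{1+4\varepsilon^2\cos^2\theta}.$$
For small real $\varepsilon$, this function is $C^2$-close to $2\sqrt2\cos(\theta-\pi/4)$. Hence (4.2) describes the whole spectrum, although the embedded complex symbol crosses each interior level four times.

**A real symbol with both regimes.** For $g=2\cos\theta+2\cos2\theta$, we have $k=1$ on $(0,4)$ and $k=2$ on $(-9/4,0)$. The expansion holds on compact subintervals of the first interval. It fails on every subinterval of the second, where the scalar symbol itself has four crossings.

**A boundary eigenvalue inside a band.** Consider the $3\times3$ symbol with real coefficients
$$2\cos\theta\ \oplus\ \begin{bmatrix}0&1+4e^{i\theta}\\1+4e^{-i\theta}&0\end{bmatrix}.$$
Its three eigenvalue functions are monotone on $[0,\pi]$ and have disjoint ranges, and $k(0)=1$. The inverse of the Toeplitz matrix generated by $1+4e^{i\theta}$ has norm at least $4^{n-1}$. So $T_n$ has two eigenvalues within $4^{1-n}$ of zero, and equal spacing fails there. The hypothesis on boundary eigenvalues in Theorem 4.1 is therefore needed.

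## 6. Conclusions and a plan for future investigations

For one level and analytic symbols, we have found conditions for the expansions asked for in [1]. For scalar symbols satisfying (i) or (iii) of Theorem 4.5, these conditions are necessary and sufficient at regular levels. When $k\ge2$, Theorem 3.4 replaces the expansion by a secular equation whose size does not depend on $n$.

The following questions remain open:

- the converse for quaternion band functions not covered by Theorem 4.5;
- symbols of finite smoothness;
- individual eigenvalues in the multilevel setting.

## Appendix A. Complex results used in the paper

**A1 (Rellich; [16]).** A real-analytic Hermitian matrix function of one real variable has analytic eigenvalues and analytic orthonormal eigenvectors.

**A2 (Gohberg–Krein; [17]).** A block Toeplitz operator on $\ell^2(x\ge0)$ with a continuous invertible symbol is Fredholm. Its index is minus the winding number of the determinant of the symbol.

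**A3.** The kernels of a holomorphic family of surjective Fredholm operators have local holomorphic bases.

**A4 (Gohberg–Sigal; [18]).** Call two holomorphic operator functions *equivalent* if, after adding identity summands, they differ by invertible holomorphic factors. Equivalent square matrix functions have determinants with the same zeros and multiplicities. If a holomorphic bordering $\begin{bmatrix}X&*\\ *&0\end{bmatrix}$ is invertible, then $X$ is equivalent to the lower right block of its inverse.

**A5 (see [19]).** For skew-symmetric matrices $X,R$ of the same even order,
$$\det(I-XR)=\Bigl(\sum_{|S|\text{ even}}\operatorname{Pf}X_S\operatorname{Pf}R_S\Bigr)^2 .$$

## Appendix B. Proofs of the preliminary and secular results

### Proof of Lemma 2.2

We have $H(e^{i\theta})=\alpha I-i\Phi(\beta)$, with eigenvalues $\alpha\pm|\beta|$. Assume $\beta\not\equiv0$. The nonnegative analytic function $|\beta|^2$ has an analytic square root $\mu$ on $\mathbb R$.

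Since $\beta$ is odd about $0$ and about $\pi$, it vanishes to odd order at both points. So does $\mu$. Hence $\mu$ is odd about both points, and is therefore $2\pi$-periodic. ∎

### Proof of Lemma 3.1

Write $B=A-\lambda$, and let $\Pi_+,\Pi_-$ be the projections onto $x\ge0$ and $x<0$. Put
$$\mathcal H_\nu=\Bigl\{u:\sum_x|u_x|^2e^{-2\nu x}<\infty\Bigr\}.$$
Choose $\delta$ so that $H$ is holomorphic near $|\log|z||\le3\delta$, and so that $d(\cdot,\lambda_0)$ vanishes in this annulus only on the unit circle. Put $\epsilon=\delta/(m+2)$. Choose $U$ so that $d(z,\lambda)\ne0$ for $\epsilon\le|\log|z||\le3\delta$ and $\lambda\in\overline U$.

On $\mathcal H_\nu$ with $\epsilon\le\nu\le2\delta$, the inverse of $B$ is a convolution $\Gamma$ with coefficients
$$\Gamma_t=\frac1{2\pi i}\oint_{|z|=e^\nu}z^{t-1}(H(z)-\lambda)^{-1}\,dz .$$
Moving the contour gives
$$\Gamma_t=O(e^{\epsilon t})\quad(t\ge0),\qquad \Gamma_t=O(e^{-3\delta|t|})\quad(t<0). \tag{B.1}$$
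Likewise, $B$ has one common inverse $\Gamma^-$ on the spaces $\mathcal H_\nu$ with $-2\delta\le\nu\le-\epsilon$.

We have $d(1/\bar z,\lambda_0)=\overline{d(z,\lambda_0)}$. So the winding numbers of $d$ on $|z|=e^{\pm\delta}$ are opposite, and they equal $\pm m$. By A2, the compression of $B$ to either half-line has index $m$ on the space that allows growth, and index $-m$ on the space that requires decay.

(a) Our ambient space is $\Pi_+\mathcal H_\delta\oplus\Pi_-\mathcal H_{-\delta}$. There $B$ differs from the sum of the two compressions by a Hilbert–Schmidt operator, so it has index $2m$. It is surjective, with right inverse $\Gamma\Pi_++\Gamma^-\Pi_-$. Now apply A3.

An eigenvector of $\tau$ in $V_\lambda$ has the form $(z^xv)_x$, with $d(z,\lambda)=0$ and $|\log|z||<\delta$. This gives the last assertion.

(b) For a left solution $u$, the sequence $y=Bu$ is supported on $x<0$ and is $O(e^{-3\delta|x|})$. So $\Gamma^-y\in\mathcal H_{-\delta}\cap\mathcal H_{-2\delta}$, and $w=u-\Gamma^-y$ is an asymptote. It is unique because $V_\lambda\cap\mathcal H_{-\delta}=0$.

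(c) At $\lambda_0$, the compression is injective on $\Pi_+\mathcal H_{-\delta}\subset\ell^2$. By duality, it is surjective on $\Pi_+\mathcal H_\delta$. Both properties persist on a smaller disc.

So the left solutions form a space of dimension $m$ with a holomorphic basis. A left solution with asymptote zero lies in $\Pi_+\mathcal H_{-\delta}$, and therefore vanishes. The reflection $x\mapsto-1-x$ gives the statements for right solutions. ∎

### Proof of Proposition 3.2

We work on $\mathcal H_\delta$. For complementary projections $E,Q$,
$$EBE+Q=(I-EBQ)(I+Q\Gamma E)(E+Q\Gamma Q)B. \tag{B.2}$$
Hence $EBE$ is equivalent to $Q\Gamma Q$.

First take $E=\Pi_\pm$. It follows that $\Gamma_L=\Pi_-\Gamma\Pi_-$ is surjective, with kernel $\{Bu:u\text{ a left solution}\}$. It also follows that $\Gamma_R=\Pi_+\Gamma\Pi_+$ is injective, with range of codimension $m$.

Next let $E$ project onto $0\le x<n$, and translate the half-line $x\ge n$ back to $x\ge0$. Then $\Phi(T_n)-\lambda$ is equivalent to
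$$\begin{bmatrix}\Gamma_L&Y_n\\X_n&\Gamma_R\end{bmatrix},\qquad X_n=\Pi_+\tau^n\Gamma\Pi_-,\quad Y_n=\Pi_-\Gamma\tau^{-n}\Pi_+ .$$
By (B.1), $\|X_n\|=O(e^{\epsilon n})$ and $\|Y_n\|=O(e^{-3\delta n})$.

Choose fixed maps $\kappa$ into $\mathbb C^m$ and $\iota$ from $\mathbb C^m$ such that
$$p\mapsto(\Gamma_Lp,\kappa p)\qquad\text{and}\qquad(q,\mathbf c)\mapsto\Gamma_Rq+\iota\mathbf c$$
are invertible on $U$, shrinking $U$ if necessary. Let $\chi$ be the $\mathbf c$-component of the inverse of the second map. Consider the bordered operator
$$(p,q,\mathbf c)\mapsto(\Gamma_Lp+Y_nq,\ \kappa p,\ X_np+\Gamma_Rq+\iota\mathbf c).$$
Without $Y_n$ it is block triangular, and its inverse has norm $O(e^{\epsilon n})$. A Neumann series shows that it is invertible for large $n$. Including $Y_n$ changes the inverse by $O(e^{(2\epsilon-3\delta)n})$.

Let $\mathcal U$ be the basis of left solutions with $\kappa B\,\mathcal U=I$. We may take $\mathcal L$ to be its asymptote, since this only multiplies $\Delta_n$ by a nonvanishing holomorphic function independent of $n$. We have
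$$X_nB\,\mathcal U=\Pi_+\tau^n\mathcal U=\Pi_+\tau^n\mathcal L+O(e^{-2\delta n}).$$
By A4, $\Phi(T_n)-\lambda$ is equivalent to an $m\times m$ matrix
$$M_n=\chi\Pi_+\tau^n\mathcal L+O(e^{-2\delta n}),$$
whose entries are $O(e^{\epsilon n})$.

It remains to identify the kernel of $\chi\Pi_+$ on $V_\lambda$. If $w$ lies in this kernel, then $\Pi_+w=\Gamma_Rq$ for some $q$ supported on $x\geq0$. So $w-\Gamma q$ is a right solution. Its asymptote is $w$, because $V_\lambda\cap\mathcal H_\delta=0$.

Thus the kernel is contained in $\Lambda'_\lambda$. Its dimension is at least $m$, so it equals $\Lambda_\lambda'$. Therefore $\det(\chi\Pi_+\tau^n\mathcal L)$ is $\Delta_n$ times a nonvanishing holomorphic function independent of $n$. Dividing $\det M_n$ by this function gives $\Xi_n$. ∎

### Proof of Lemma 3.3

The $4k$ plane waves of the crossings are independent, so they span $V_\lambda$. For bounded sequences, define the flux
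$$\omega_N(u,w)=i\sum_{x,y}(\mathbf 1_{y\ge N}-\mathbf 1_{x\ge N})\,u_x^*A_{x-y}w_y .$$
Then
$$\omega_N-\omega_{N+1}=i\bigl((Au)_N^*w_N-u_N^*(Aw)_N\bigr).$$
So on $V_\lambda$ the flux is a shift-invariant Hermitian form $\omega$, independent of $N$.

Waves of different frequencies are therefore orthogonal. Two waves of frequency $\theta$ with amplitudes $v,\tilde v$ have flux $v^*\dot H\tilde v$, where $\dot H=\frac d{d\theta}H(e^{i\theta})$. On the eigenvectors of one level, this form is diagonal with entries $g_r'$.

The map $\Theta$ exchanges the positive and negative eigenspaces of these forms, and reverses the sign of the flux. Hence $w_a,\Theta w_a$ form an $\omega$-orthogonal basis, with fluxes $+1$ and $-1$ respectively.

For two left solutions, $\omega_0=0$ because of their supports. The difference formula then gives $\omega_N=0$ for all $N\ge0$. Letting $N\to\infty$ shows that $\Lambda_\lambda$ is isotropic. It has dimension $2k$, so it is the graph of a unitary matrix $R$, which is analytic by Lemma 3.1.

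The space $\Lambda_\lambda$ is $\Theta$-invariant and $\Theta^2=-I$. This gives $R\overline R=-I$, and hence $R^T=-R$. The same proof applies to $R'$. ∎

### Proof of Theorem 3.4

Put $D=\operatorname{diag}(e^{i\theta_a})$. In the basis of Lemma 3.3,
$$\det\begin{bmatrix}D^nR&I\\D^{-n}&R'\end{bmatrix}=\pm\det D^{-n}\,\det(I-D^nR'D^nR).$$
By A5,
$$\Delta_n=C(\lambda)\,e^{-in\theta_{\rm all}}P_n^2, \tag{B.3}$$
where $C\neq0$ is analytic and independent of $n$.

Cover $K$ by finitely many discs from Proposition 3.2. Within distance $O(1/n)$ of $K$, the doubled eigenvalues are the zeros of functions $P_n^2+O(e^{-c_0n})$, for some $c_0>0$.

Consider the functions $t\mapsto P_n(\lambda+t/n)$, with $\lambda\in K$. As $n\to\infty$, they are precompact on every disc. Each limit is an exponential sum with constant term $1$, so it is not identically zero.

By compactness, these functions have at most $M$ zeros in $|t|\le2$, for a fixed $M$. On $|t|\le1$, their moduli are at least a constant times $\min(1,r)^M$, where $r$ is the distance from $t$ to the zeros.

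Choose $c<c_0/(2M)$. The components of $\Omega_n$ meeting $K$ have diameter $O(e^{-cn})$. On their boundaries, and on $K\setminus\Omega_n$, the function $|P_n|^2$ exceeds the error. Rouché's theorem completes the proof. ∎

## Appendix C. Proofs of the expansion results and of the converse

### Proof of Theorem 4.1

At a regular endpoint we may enlarge $K$ slightly. Indeed, by Lemma 3.1 the nearby levels are regular and are not boundary eigenvalues.

**Step 1: the phase.** Write $\varphi=(\theta_1+\theta_2)/2$ and $c_{\{1,2\}}=-e^{2i\eta_0}$, with $\eta_0$ real-analytic. Then
$$P_n=1-e^{2i(n\varphi+\eta_0)}.$$
Fix a compact interval $K_0$ of positive length in the interior of $K$. Since $\varphi'>0$, the zeros near $K_0$ are real and simple, with gaps of order $1/n$. By Theorem 3.4, there are integers $\nu_n$ such that
$$N_n=\lfloor(n\varphi+\eta_0)/\pi\rfloor+\nu_n \tag{C.1}$$
on $K_0$, apart from a set of exponentially small measure. On that set, the two sides differ by at most one.

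**Step 2: the index.** For each integer $p\geq1$,
$$\operatorname{tr}\Phi(T_n)^p=\sum_{t_1+\dots+t_p=0}(n-r(t))_+\operatorname{tr}(A_{t_1}\cdots A_{t_p}),$$
where $r(t)$ is the largest partial sum of the $t_i$ minus the smallest. Dominated convergence gives
$$\operatorname{tr}\Phi(T_{n+1})^p-\operatorname{tr}\Phi(T_n)^p\to\frac1{2\pi}\int_{-\pi}^\pi\operatorname{tr}H(e^{i\theta})^p\,d\theta .$$
Interlacing gives $0\le N_{n+1}-N_n\le s$. Integrating by parts and using the density of polynomials, we find that $N_{n+1}-N_n\to\sigma/\pi$ weakly in $L^2(K_0)$.

The fractional part of $(n\varphi+\eta_0)/\pi$ tends weakly to $1/2$. So (C.1) yields
$$\nu_{n+1}-\nu_n\to(\sigma-\varphi)/\pi .$$
This limit must be a constant integer $\nu$. Hence $\nu_n=n\nu+\nu'$ for large $n$.

Define $\eta(\sigma)=\eta_0+\pi\nu'-\sigma$. Then
$$P_n=1-e^{2i((n+1)\sigma+\eta)},$$
and (C.1) shows that the solution of (4.1) corresponds to the eigenvalue of index $j$.

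**Step 3: a simple band edge.** Let $\sigma_*$ be the value of $\sigma$ at such an endpoint. The levels just outside $K$ have no crossing, so $\sigma_*\in\pi\mathbb Z$.

The length of the arc cut off near a nondegenerate extremum is an odd analytic function of the square root of the distance to the edge, with nonzero derivative. So $\gamma$ is an even analytic function of $\sigma-\sigma_*$, and $\gamma''(\sigma_*)\ne0$.

Apply Proposition 3.2 at the edge, where $m=2$. On the side of $K$, the four plane waves span $V_\lambda$. So (B.3) reads
$$\Delta_n(\gamma(\sigma))=C_1(\sigma)\sin^2\bigl((n+1)\sigma+\eta(\sigma)\bigr),\qquad n\in\mathbb Z, \tag{C.2}$$
with $C_1\ne0$.

The equations for $n=-1,0,1$ form a Vandermonde system for $C_1$ and $C_1e^{\pm2i\eta}$, with nodes $1,e^{\pm2i\sigma}$. These three functions therefore extend meromorphically to $\sigma_*$. The function $e^{2i\eta}$ is unimodular on a real interval ending at $\sigma_*$, so it has no zero or pole there. Thus $\eta$ is analytic at $\sigma_*$. Also $|C_1|\ge c_1|\sigma-\sigma_*|^p$ nearby, for some $c_1>0$ and $p\ge0$.

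At $\sigma_*$, the phase in (C.2) is independent of $n$ modulo $\pi$. So the interior solutions of (4.1) stay at distance at least a constant times $1/n$ from $\sigma_*$.

Draw discs of radius $e^{-cn}$ about these solutions and about $\sigma_*$. On the boundaries of the former discs, and on the part of $J$ near $\sigma_*$ outside all the discs, $|\Delta_n|$ is at least a constant times $e^{-(p+2)cn}$. For small $c$, this dominates the error in Proposition 3.2.

By Rouché's theorem, each interior solution accounts for exactly one eigenvalue of $T_n$. Any other eigenvalue there is exponentially close to the edge. Consecutive solutions thus correspond to consecutive eigenvalues, and the indexing of Step 2 extends to all of $J$.

**Step 4: the series.** Equation (4.1) is $\sigma=\vartheta_j-h\eta(\sigma)$. The functions $\gamma$ and $\eta$ are holomorphic near $J$. For small $h$, Lagrange's inversion theorem gives the uniformly convergent series in (4.2). ∎

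### Proof of Lemma 4.2

By reflection, it suffices to treat a left solution $u$. Put $\hat u(z)=\sum_x u_xz^{-x}$, and define the $2\times2$ matrices
$$X=\bigl[\hat u,\ \widehat{\Theta u}\bigr],\qquad Y=\bigl[\widehat{Bu},\ \widehat{B\Theta u}\bigr].$$

The matrix $X$ is meromorphic for $|z|>e^{-\delta}$, including at infinity. Its poles are simple and lie on the unit circle. At a pole $\zeta$, the columns of the residue lie in $\{v:(\zeta^xv)_x\in W\}$. Hence $\det X$ has at most $\dim W$ poles, with multiplicity. For real $z>1$, we have $\det X=-|\hat u(z)|^2$, so $\det X\not\equiv0$.

The matrix $Y$ is holomorphic for $|z|<e^\delta$ and vanishes at $0$. Moreover $(H-\lambda)X=Y$, so
$$d\cdot\det X=\det Y .$$

Take winding numbers on a circle of radius slightly less than $1$ that avoids all zeros. The winding number of $d$ is $-m$. That of $\det X$ is at most $\dim W$, and that of $\det Y$ is at least $2$. Therefore $\dim W\ge m+2$.

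(a) The asymptote of a square-summable solution tends to zero. By Lemma 3.1(a), it is a sum of polynomials times unimodular exponentials, so it vanishes. Taking $W=0$ gives a contradiction.

(b) Apply the inequality to the asymptote $\Theta w_b+\sum_aR_{ab}w_a$. Let $W$ be spanned by the waves occurring in it and their images under $\Theta$. If column $b$ has $r$ nonzero entries, then $2(r+1)=\dim W\ge2k+2$. The proof for $R'$ is the same. ∎

### Proof of Lemma 4.3

We use the spaces $V_\lambda,\Lambda_\lambda,\Lambda'_\lambda$ of Lemma 3.1 centered at $\lambda_*$.

For small $\rho\neq0$, the space $V_\lambda$ has a basis of waves $(e^{ix\theta}v_r(\theta))_x$. Here $\theta$ runs over the $2m$ complex solutions of $g_r(\theta)=\lambda$ near the crossings at $\lambda_*$. These waves are holomorphic in $\rho$.

For real $\lambda\neq\lambda_*$, the bounded left solutions are those whose asymptotes contain no wave growing at $+\infty$. Deleting the decaying waves from such an asymptote gives the asymptote described in Lemma 3.3.

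(a) Call a basis wave *outgoing* if $\operatorname{Im}\theta>0$ for $\rho$ in the open first quadrant, and *incoming* otherwise. There are $m$ waves of each kind. On both real sides of $\lambda_*$, the outgoing waves are the $w_a$ and the waves decaying at $+\infty$.

For such real $\lambda$, no nonzero outgoing combination belongs to $\Lambda_\lambda$. Indeed, Lemma 3.3 would force its $w_a$-coefficients to vanish, and $\lambda$ would then be a boundary eigenvalue.

So $\Lambda_\lambda$ is a graph over the incoming waves, with a matrix that is meromorphic in $\rho$. Its entry from $\Theta w_b$ to $w_a$ is $R_{ab}$ on both sides. For $R'$, exchange the roles of the incoming and outgoing waves.

(b) For each critical point $\xi_*$ of $g$ with value $\lambda_*$, put $\phi=(e^{ix\xi_*}v(\xi_*))_x$. The waves $\phi,\Theta\phi$ obtained in this way are independent. Let $W$ be their span. Each critical point contributes two dimensions to $W$ and four zeros to $d$, so $\dim W\le m$. By Lemma 4.2,
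$$W\cap\Lambda_{\lambda_*}=W\cap\Lambda'_{\lambda_*}=0. \tag{C.3}$$

Let $e=|\lambda-\lambda_*|$. Suppose that an increasing arc $a$ and a decreasing arc $a^*$ meet at $\xi_*$. We may choose the phases so that $e^{1/4}\psi_a$ and $e^{1/4}\psi_{a^*}$ both tend to $\varkappa\phi$, where $\varkappa=(2|g''(\xi_*)|)^{-1/4}$.

Take a unit vector $\mathbf c$, possibly depending on $\lambda$, and the corresponding element of $\Lambda_\lambda$. Multiply this element by $e^{1/4}$. The arcs that pass through $\lambda_*$ contribute $o(1)$. Each meeting pair contributes
$$\varkappa\bigl((R\mathbf c)_a-\mathbf c_{a^*}\bigr)\phi+\varkappa\bigl((R\mathbf c)_{a^*}+\mathbf c_a\bigr)\Theta\phi+o(1).$$
What remains is a combination of decaying waves. These waves converge to the $\phi$ and $\Theta\phi$ of the critical points of the opposite type.

Suppose that the displayed coefficients, together with those of the decaying waves, did not all tend to zero. Normalizing them and passing to a subsequence would give a nonzero element of $W\cap\Lambda_{\lambda_*}$, contrary to (C.3).

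Hence $R_{aa^*}\to1$, and all entries of the rows $a$ and $a^*$ other than $R_{aa^*}$ and $R_{a^*a}$ tend to zero. The same argument for $\Lambda'$ gives $\mathbf c_a-(R'\mathbf c)_{a^*}\to0$. Thus $R'_{aa^*}\to-1$, and $c_{\{a,a^*\}}\to-1$. ∎

### Proof of Theorem 4.4

Both extreme levels are simple band edges, and Lemma 4.2 excludes boundary eigenvalues. So Theorem 4.1 applies with $J=[0,\pi]$. Since $c_{\{1,2\}}=-e^{2i(\sigma+\eta)}$, Lemma 4.3(b) gives $\eta(0),\eta(\pi)\in\pi\mathbb Z$.

Let $\zeta=e^{i\xi}$, where $\xi$ is the minimum point of $g$. On the unit circle,
$$H(z)-\min g\ \ge\ c\,|z-\zeta|^2|z-\bar\zeta|^2\,I .$$
If $p$ is a vector polynomial with $n$ coefficients, these coefficients are partial sums, with unimodular weights, of those of $(z-\zeta)p$. Hence $\|p\|_{L^2}\le(n+1)\|(z-\zeta)p\|_{L^2}$. Applying this twice gives
$$\lambda_1-\min g\ge c'n^{-4}.$$
The same bound holds at the maximum.

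So no eigenvalue is exponentially close to an endpoint, and all $n$ eigenvalues come from interior solutions of (4.1). The indices of these solutions are the integers $j$ with
$$\eta(0)/\pi<j<n+1+\eta(\pi)/\pi .$$
They must be exactly $1,\dots,n$. Therefore $\eta(0)=\eta(\pi)=0$. ∎

### Proof of Theorem 4.5

Suppose that the levels of equal spacing accumulate in $I$. For even sets of channels of $I$, write $S\sim S'$ if $\ell_S\equiv\ell_{S'}$ on $I$.

**Step 1: a cancellation identity.** Let $\lambda$ be a level of equal spacing. By simultaneous Diophantine approximation, there is a sequence of $n\to\infty$ along which $e^{in\theta_a(\lambda)}\to1$ for every $a$. Along it,
$$P_n(\lambda+t/n)\to P(t)=\sum_Sc_S(\lambda)e^{i\ell_S(\lambda)t},$$
locally uniformly on $\mathbb C$.

By Proposition 3.2, (B.3) and Hurwitz's theorem, the zeros of $P$ are the limits of the numbers $n(\lambda_j-\lambda)$, with multiplicity. The frequencies $0$ and $\ell_{\rm all}$ have nonzero coefficients, so $P$ has zeros. Equal spacing forces them to be simple and to form a progression $t_0+\varrho\mathbb Z$.

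Hadamard's factorization theorem then gives
$$P(t)=Ce^{\nu t}\sin\bigl(\pi(t-t_0)/\varrho\bigr)$$
for some constants $C,\nu$. So $P$ has only two frequencies, and all the intermediate ones cancel.

Two nonidentical functions $\ell_S$ agree only on a discrete subset of $I$. By the identity theorem, for every pair $\{a,b\}$ of channels,
$$\sum_{S\sim\{a,b\}}c_S\equiv0\quad\text{on }I. \tag{C.4}$$
Here we used $k\ge2$, which ensures that $\ell_{\{a,b\}}<\ell_{\rm all}$.

**Step 2: case (ii).** Let two arcs crossing $I$ meet at the level $\lambda_*$. We move $\lambda$ from $I$ towards $\lambda_*$. Among the pairs of arcs that cross $I$ and meet at this level, choose a pair $\{a,a^*\}$ for which $\ell_a+\ell_{a^*}$ is minimal along some sequence $\lambda\to\lambda_*$.

Let $S\sim\{a,a^*\}$. No arc of $S$ ends before $\lambda_*$. Otherwise $\ell_S$ would become infinite at the first such level, while $\ell_a+\ell_{a^*}$ stays finite. So $\ell_S=\ell_a+\ell_{a^*}$ holds all the way to $\lambda_*$. By Lemma 4.3(a), identity (C.4) for $\{a,a^*\}$ also continues through every intermediate critical level.

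As $\lambda\to\lambda_*$, we have $\ell_S\to\infty$. So $S$ contains an arc $b$ that ends at $\lambda_*$. Let $b^*$ be the arc it meets there. There are two cases.

- If $b^*\notin S$, then row $b$ of $R_S$ tends to zero by Lemma 4.3(b). All entries of $R$ and $R'$ are bounded, so $c_S\to0$.
- If $b^*\in S$, then minimality forces $S=\{b,b^*\}$, and $c_S\to-1$.

The second case occurs at least for $S=\{a,a^*\}$. So the sum in (C.4) tends to a negative integer, which is a contradiction.

**Step 3: case (i).** Fix a channel $a$ and a level in $I$. Column $a$ has $2k-1$ off-diagonal positions. By Lemma 4.2(b), each of $R$ and $R'$ is nonzero in at least $k$ of them. Hence $c_{\{a,b\}}\not\equiv0$ for some $b$.

By (C.4), there is a set $S\ne\{a,b\}$ with $S\sim\{a,b\}$. Removing the common channels gives two disjoint nonempty sets whose lengths have identical sums.

Raise $\lambda$ until the first arc in these two sets ends. One sum becomes infinite, and hence so does the other. So two distinct arcs crossing $I$ end at the same level. The critical values are distinct, so these arcs end at the same point. This is case (ii).

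**Step 4: case (iii).** Now $H$ is diagonal, and the two components of the half-line equations decouple. Therefore $R_{ab}=R'_{ab}=0$ whenever the arcs $a,b$ have the same monotonicity. There are $k$ arcs of each kind, so by Lemma 4.2(b) all the other entries are nonzero. Also $c_S=0$ unless $S$ has equally many increasing and decreasing arcs.

Suppose first that $\ell_a\equiv\ell_b$ for two distinct arcs of the same kind. One arc is then locally a translate of the other. By analyticity, $g$ has a period $2\pi/p$ with an integer $p\ge2$. When $p$ divides $n$, the matrix $T_n$ is permutation-similar to $p$ copies of a single matrix. All its eigenvalues are then multiple, which rules out equal spacing.

Otherwise, choose a level at which arcs of the same kind have distinct values $\ell_a$. Let $a$ be the increasing arc and $b$ the decreasing arc with the smallest values. Any other set $S$ with $c_S\ne0$ is empty or has $\ell_S>\ell_{\{a,b\}}$ at this level. So the sum in (C.4) equals $c_{\{a,b\}}\ne0$ there, which is a contradiction. ∎

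### Proof of Corollary 4.6

Theorem 4.4 shows that (c) implies (b), and (b) clearly implies (a).

If (c) fails, fix a global maximum point of $g$, and choose another local maximum point $\xi$. The levels just below $g(\xi)$ are taken at least four times, and two of their arcs meet at $\xi$. Theorem 4.5(ii) then rules out (a). ∎
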